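# Polyhedral Relaxations of Vertex Packing That Are Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every graph we construct a rational polytope which contains the vertex packing polytope, satisfies all clique constraints, and admits exact linear optimization in deterministic polynomial time. It does not depend on the numbering of the nodes. It can be taken inside or outside the theta body, and exponentially close to it. The construction rests on a polyhedral substitute for the semidefinite cone, with a polynomial-time separation algorithm, on which every inequality given by a short integral positive semidefinite matrix holds without error.

## 1. Vertex Packing and Linear Relaxations

Graphs are finite and simple, and $\bar G$ is the complement of $G$. The *vertex packing polytope* $\mathrm{VP}(G)$ is the convex hull of the incidence vectors of the independent sets of $G$. It lies in the *fractional vertex packing polytope* $\mathrm{FVP}(G)$, which is defined by

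$$x_i\ge 0\qquad\text{for every node } i,\tag{1.1}$$

$$\sum_{i\in K}x_i\le 1\qquad\text{for every clique }K.\tag{1.2}$$

The two polytopes coincide precisely for perfect graphs (Fulkerson [10], Chvátal [6]). For general graphs, linear optimization over either of them is NP-hard [14].

Starting from the function $\vartheta$ of Lovász [18], Grötschel, Lovász, and Schrijver [15] found a tractable convex body $\mathrm{TH}(G)$ between them. Write $\mathrm{AB}(P)=\{x\ge0: y^Tx\le1\text{ for all }y\in P\}$ for the antiblocker of $P$, so that $\mathrm{AB}(\mathrm{FVP}(\bar G))=\mathrm{VP}(G)$.

**(1.3) THEOREM** [15]. *We have $\mathrm{VP}(G)\subseteq \mathrm{TH}(G)\subseteq\mathrm{FVP}(G)$ and $\mathrm{AB}(\mathrm{TH}(\bar G))=\mathrm{TH}(G)$. The body $\mathrm{TH}(G)$ is a polytope if and only if $G$ is perfect.*

So for an imperfect graph, the clique constraints are made tractable by embedding them in an infinite system. Optimization over this system is known to be polynomial only in the weak sense, in which a small error is allowed in both feasibility and optimality. This raises the question whether one has to leave linear programming at all.

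**(1.4)** *Is there, for every graph $G$, a rational polytope between $\mathrm{VP}(G)$ and $\mathrm{FVP}(G)$ over which one can optimize exactly in polynomial time?*

The best result in this direction known to us is due to Yannakakis [21]. His method gives a polytope between the two which is the projection of a linear program of size $n^{O(\log n)}$, where $n$ is the number of nodes. This size cannot be made polynomial (Göös [12]; see also Balodis et al. [1]).

One might instead approximate the semidefinite cone by a polyhedral one. Ben-Tal and Nemirovski [2] did this for the second-order cone with a small linear program, but the semidefinite cone has no such approximation (Braun, Fiorini, Pokutta, and Steurer [4], Fawzi [8]). Moreover, approximation alone would not answer (1.4). The polytopes $\mathrm{VP}(G)$ and $\mathrm{FVP}(G)$ have a common facet-defining inequality for every maximal clique, so there is no room for error in any of these directions.

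In this paper we answer (1.4) in the affirmative. For every graph $G$ and integer $k\ge1$ we construct an *inner polytope* and an *outer polytope* with

$$\mathrm{VP}(G)\subseteq \mathrm{IP}_k(G)\subseteq \mathrm{TH}(G)\subseteq \mathrm{OP}_k(G)\subseteq \mathrm{FVP}(G).\tag{1.5}$$

Both are rational, lie within a factor $1+2^{-k}$ of $\mathrm{TH}(G)$, and are preserved by graph isomorphisms. Exact optimization over either takes time polynomial in $k$ and the size of the input (Theorem (4.2)).

These polytopes come from a result that does not mention graphs (Theorem (3.5)). We construct a polyhedral cone $\mathcal Q(n,k)$ which contains the positive semidefinite $n\times n$ matrices and has an exact polynomial-time separation algorithm. Every $Y$ in this cone satisfies $\operatorname{Tr}(SY)\ge0$ for every integral positive semidefinite $S$ of trace at most $2^k$. Hence any semidefinite relaxation with rational data can be replaced by an exactly solvable linear program that retains all inequalities having such a certificate $S$.

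Section 2 gives an approximating cone with an exact separation algorithm. Section 3 removes the error from all short inequalities at once. To do so we impose the approximate condition on exponentially many rational subspaces, and show that for any given matrix only one chain of them has to be examined. Section 4 contains the applications.

We use the following terminology. The *size* of rational data is their binary encoding length, but $n$ and $k$ are always counted in unary. A family of rational polyhedra, each specified by some input, is *solvable* if

- the dimension, and the size of each inequality in some defining system, are polynomially bounded in the size of the input; and
- a deterministic polynomial-time algorithm, given the input and a rational point, either confirms that the point is in the polyhedron or returns a valid inequality which it violates.

For polytopes, the bound on the inequalities is equivalent to a polynomial bound on the size of the vertices. Given the first condition, the second is equivalent to exact linear optimization in polynomial time [16, Lemma 6.2.4 and Theorem 6.4.9].

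Two limitations should be stated. Our polytopes are described by separation algorithms, and the polynomials involved are far too large for computation. Also, we do not obtain exact optimization over $\mathrm{TH}(G)$ itself.

## 2. A Polyhedral Approximation of the Semidefinite Cone

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. We write $X\succeq Y$ if $X-Y$ is positive semidefinite. For $\varepsilon>0$ put

$$\mathcal K(\varepsilon):=\{Y\in\mathbb S^n: Y+\varepsilon(\operatorname{Tr}Y)I\succeq0\}.$$

Taking traces shows that every nonzero member of $\mathcal K(\varepsilon)$ has positive trace. A subset of $\mathbb S^n$ is *invariant* if it is preserved by all simultaneous permutations of rows and columns.

We shall place a solvable invariant cone between $\mathcal K(\varepsilon)$ and $\mathcal K(2\varepsilon)$. For this we approximate a smooth convex function by the maximum of exponentially many local models, one for each point of a grid. The error of each model is arranged to be nearly one fixed quadratic form in the displacement from its grid point. Finding the largest model then becomes a nearest point problem in a lattice of our choice.

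We choose the lattice $A_N^*$, whose Delaunay cells are simplices (see Conway and Sloane [7]). The first lemma is a quantitative form of this classical fact. For $z\in\mathbb R^N$ put $z_0:=0$ and

$$\nu(z):=\sum_{0\le i<j\le N}(z_i-z_j)^2=(N+1)\|z\|^2-\Big(\sum_i z_i\Big)^2 .$$

Then $\|z\|^2\le\nu(z)\le(N+1)\|z\|^2$. For $x\in\mathbb R^N$ let

$$\mu(x):=\min_{p\in\mathbb Z^N}\nu(x-p),\qquad \mathcal N(x):=\{\lfloor x+\tau\mathbf 1\rfloor:0\le\tau<1\},$$

where rounding is coordinatewise. The set $\mathcal N(x)$ has at most $N+1$ elements, which can be listed by sorting the fractional parts of the $x_i$. Each $p\in\mathcal N(x)$ satisfies $\|x-p\|_\infty<1$ and $\nu(x-p)\le N^2$.

**(2.1) LEMMA.** *If $p\in\mathbb Z^N\setminus\mathcal N(x)$, then $\nu(x-p)\ge\mu(x)+1$. In particular, the minimum $\mu(x)$ is attained in $\mathcal N(x)$ and is at most $N^2$.*

*Proof.* Put $u:=x-p$ and $u_0:=0$. Let $u_a$ be the largest and $u_b$ the smallest of $u_0,\dots,u_N$. If $u_a-u_b<1$, then $p=\lfloor x+\tau\mathbf 1\rfloor$ with $\tau=-u_b\in[0,1)$. So $u_a-u_b\ge1$.

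Decreasing $u_a$ by $1$ changes $\sum_{i<j}(u_i-u_j)^2$ by $N-2\sum_j(u_a-u_j)$. Increasing $u_b$ by $1$ changes it by $N-2\sum_j(u_j-u_b)$. These two numbers add up to

$$2N-2(N+1)(u_a-u_b)\le-2,$$

so one of the two operations lowers the sum by at least $1$. Subtracting the new $0$th coordinate from all coordinates leaves the sum unchanged, and gives a vector $x-p'$ with $p'$ integral. ∎

The next lemma linearizes a quadratic form. It avoids Gaussian elimination, which would depend on the order of the coordinates.

**(2.2) LEMMA.** *Let $c\ge1$ and $1/\gamma\ge2$ be integers, and let $H\in\mathbb S^N$ be rational with $0\preceq H\preceq cI$. There is a function $s_H$ on $\mathbb R^N$, the maximum of finitely many affine functions of polynomial size, such that*

(a) *$s_H(z)\le z^THz+\gamma\|z\|^2$ for all $z$;*

(b) *$s_H(z)\le4cN^2\|z\|$ for all $z$;*

(c) *$s_H(z)\ge z^THz-\gamma\|z\|^2-\gamma$ whenever $\|z\|_\infty\le1$.*

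*Given $H,c,\gamma$ and a rational $z$, an affine piece attaining $s_H(z)$ can be found in polynomial time. The construction commutes with permutations of the coordinates.*

*Proof.* Put $c_j:=2^{-j}c$. Let $J$ be the least index with $c_J\le\gamma$, and let $\eta:=\gamma/(4J)$. Start with $H_0:=H$. For $j<J$, obtain $H_{j+1}$ by rounding every entry of $H_j-H_j^2/c_j$ down to a multiple of $\eta/(2N)$, and then adding $(\eta/2)I$. Thus

$$H_{j+1}=H_j-H_j^2/c_j+E_j,\qquad 0\preceq E_j\preceq\eta I.$$

If $0\preceq H_j\preceq c_jI$, then the eigenvalues of $H_j-H_j^2/c_j$ lie in $[0,c_j/4]$. Since $\eta\le c_j/4$ for $j<J$, induction gives $0\preceq H_j\preceq c_jI$ for all $j\le J$. In particular, all these matrices have polynomial size. Summing the recurrence, we obtain

$$-\gamma I\ \preceq\ \sum_{j<J}H_j^2/c_j-H\ =\ \sum_{j<J}E_j-H_J\ \preceq\ \gamma I.\tag{2.3}$$

Let $U$ be the set of multiples of $\sigma:=\gamma/(2cN)$ in $[-N,N]$. Define

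$$\psi(\tau):=\max_{u\in U}(2u\tau-u^2)=\tau^2-\operatorname{dist}(\tau,U)^2,\qquad s_H(z):=\sum_{j<J}\sum_{i=1}^N c_j\,\psi\big((H_jz)_i/c_j\big).$$

Now $\psi(\tau)\le\tau^2$ and (2.3) give (a). Since $|(H_jz)_i|/c_j\le\|z\|$, $\psi(\tau)\le2N|\tau|$ and $\sum c_j\le2c$, we have (b). If $\|z\|_\infty\le1$, all arguments of $\psi$ lie in $[-N,N]$, where $\psi(\tau)\ge\tau^2-\sigma^2$. As $2cN\sigma^2\le\gamma$, assertion (c) follows from (2.3).

An affine piece of $s_H$ is given by choosing one $u\in U$ for each pair $(j,i)$. A maximizing choice is found by rounding. Every step commutes with permutations of the coordinates. ∎

**(2.4) THEOREM.** *There is a solvable family of invariant polyhedral cones $\mathcal A(\varepsilon)\subseteq\mathbb S^n$, specified by $n$ and an integer $1/\varepsilon\ge2n$ written in binary, such that*

$$\mathcal K(\varepsilon)\subseteq\mathcal A(\varepsilon)\subseteq\mathcal K(2\varepsilon).$$

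*Proof.* Let $N:=n(n+1)/2$. For a matrix $Z\in\mathbb S^n$, the corresponding small letter $z$ denotes the vector in $\mathbb R^N$ of its entries on and above the diagonal. Thus $\|z\|^2\le\operatorname{Tr}Z^2\le2\|z\|^2$. Put

$$m:=2/\varepsilon,\qquad T:=nm+N+1,\qquad t:=4(T+2),\qquad c:=2t^3,$$

$$\gamma:=\frac1{8N^2},\qquad r:=\frac{\gamma}{3t^4},\qquad h:=\frac{\gamma r}{4cN^2}.$$

All these numbers have polynomial size.

(I) *The local models.* For positive definite $X$ let

$$g(X):=\operatorname{Tr}X^{-1}+\nu(x).$$

Let $\mathcal P$ be the finite set of matrices $P\in\mathbb S^n$ with entries in $h\mathbb Z$ and $t^{-1}I\preceq P\preceq2I$. For $P\in\mathcal P$ define $H_P\in\mathbb S^N$ by

$$z^TH_Pz=\operatorname{Tr}(P^{-1}ZP^{-1}ZP^{-1}).$$

Then $0\preceq H_P\preceq cI$, so Lemma (2.2) applies. Writing $Z:=X-P$, we define for all $X\in\mathbb S^n$

$$f_P(X):=g(P)+\nabla g(P)^Tz+h^2s_{H_P}(z/h),\qquad f(X):=\max_{P\in\mathcal P}f_P(X).$$

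The function $f$ is the maximum of finitely many rational affine functions of polynomial size. A simultaneous permutation of rows and columns permutes the $N$ coordinates and preserves $g$ and $\mathcal P$. By the last assertion of Lemma (2.2), it also preserves $f$.

Let $X\succeq t^{-1}I$. The identity $X^{-1}=P^{-1}-P^{-1}ZP^{-1}+P^{-1}ZX^{-1}ZP^{-1}$ gives

$$g(X)-f_P(X)=\nu(z)+D-h^2s_{H_P}(z/h),\qquad D:=\operatorname{Tr}(P^{-1}ZX^{-1}ZP^{-1})\ge0 .$$

Since $X^{-1}-P^{-1}=-P^{-1}ZX^{-1}$, we also have

$$|D-z^TH_Pz|\le t^4(\operatorname{Tr}Z^2)^{3/2}\le3t^4\|z\|^3 .$$

The right-hand side is at most $\gamma\|z\|^2$ when $\|z\|\le r$. In that case (2.2)(a) yields $h^2s_{H_P}(z/h)\le D+2\gamma\|z\|^2$. When $\|z\|>r$, (2.2)(b) yields $h^2s_{H_P}(z/h)\le\gamma r\|z\|\le\gamma\|z\|^2$. So in both cases

$$g(X)-f_P(X)\ge(1-2\gamma)\nu(z).\tag{2.5}$$

If $\|z\|_\infty\le h$, then $\|z\|\le r$, and (2.2)(c) yields

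$$g(X)-f_P(X)\le(1+2\gamma)\nu(z)+\gamma h^2.\tag{2.6}$$

(II) *Evaluation of $f$.* Let

$$\Omega:=\{X\in\mathbb S^n:\operatorname{Tr}X=1,\ X\succeq2t^{-1}I\},$$

and let $X\in\Omega$. Call a grid matrix $P$ *near* if $p/h\in\mathcal N(x/h)$. For a near $P$, the spectral norm of $X-P$ is at most $nh\le1/t$, and so $P\in\mathcal P$.

Write $\mu:=\mu(x/h)\le N^2$. By Lemma (2.1) and (2.6), some near $P$ satisfies

$$g(X)-f_P(X)\le h^2\big((1+2\gamma)\mu+\gamma\big).$$

By Lemma (2.1) and (2.5), every $P\in\mathcal P$ which is not near satisfies

$$g(X)-f_P(X)\ge h^2(1-2\gamma)(\mu+1).$$

The second bound exceeds the first by $h^2(1-4\gamma\mu-3\gamma)>0$. Hence the maximum defining $f(X)$ is attained at one of the at most $N+1$ near matrices. For rational $X\in\Omega$ we can therefore compute $f(X)$, and an affine piece attaining it, in polynomial time. The same estimates show that

$$g(X)-1\le f(X)\le g(X)\qquad(X\in\Omega).\tag{2.7}$$

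(III) *A polytope of matrices.* Put

$$B:=\{X\in\mathbb S^n:\operatorname{Tr}X=1,\ f(X)\le T\}.$$

If $\operatorname{Tr}X=1$ and $X\succeq m^{-1}I$, then $X\in\Omega$ and $g(X)\le nm+N+1$. By (2.7), every such $X$ belongs to $B$. In particular $I/n\in B$.

Suppose that $\operatorname{Tr}X=1$ and $X\notin\Omega$. On the segment from $I/n$ to $X$, the least eigenvalue decreases affinely from $1/n\ge4/t$ to a value below $2/t$. So the segment contains a matrix $X'$ whose least eigenvalue lies in $[2/t,4/t]$. For rational $X$, such an $X'$ is found in polynomial time by bisection, since semidefiniteness of a rational matrix can be tested exactly. By (2.7),

$$f(X')\ge t/4-1>T.$$

An affine piece $\ell$ attaining $f(X')$ satisfies $\ell(X')>T\ge\ell(I/n)$, and hence $\ell(X)>T$.

Thus $B\subseteq\Omega$. Together with (II), this also gives a separation algorithm for $B$.

(IV) *The cone.* Let $C$ be the cone generated by $B$. It is defined by $\operatorname{Tr}X\ge0$ and the inequalities of $B$, made homogeneous by means of $\operatorname{Tr}X$. A matrix of positive trace is tested by scaling it, and one of negative trace violates the first inequality. If $\operatorname{Tr}X=0$ and $X\ne0$, repeated doubling finds a $\lambda>0$ of polynomial size with $I/n+\lambda X\notin\Omega$. A homogeneous inequality which cuts off this matrix holds at $I/n$, so it cuts off $X$. Hence $C$ is solvable, and so is the invariant cone

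$$\mathcal A(\varepsilon):=\{Y\in\mathbb S^n: Y+2\varepsilon(\operatorname{Tr}Y)I\in C\}.$$

The members of $C$ are positive semidefinite, so $\mathcal A(\varepsilon)\subseteq\mathcal K(2\varepsilon)$. Finally, let $0\neq Y\in\mathcal K(\varepsilon)$ and $X:=Y+2\varepsilon(\operatorname{Tr}Y)I$. Then $X\succeq\varepsilon(\operatorname{Tr}Y)I$ and $0<\operatorname{Tr}X\le2\operatorname{Tr}Y$. So $X/\operatorname{Tr}X\succeq m^{-1}I$, and $X\in C$ by (III). ∎

## 3. A Polyhedral Cone Satisfying All Short Semidefinite Constraints

For a subspace $L\subseteq\mathbb R^n$, let $\Pi_L$ be the orthogonal projection onto $L$, and write $Y_L:=\Pi_LY\Pi_L$. The error permitted by the condition $Y_L\in\mathcal A(\varepsilon)$ is proportional to $\operatorname{Tr}Y_L$. If $L$ is the line spanned by $v$, the condition therefore says precisely that $v^TYv\ge0$.

We impose this condition on all lines spanned by short integral vectors. We also impose it on enough larger subspaces to lead an algorithm to a violated constraint.

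We need two results of Lenstra, Lenstra, and Lovász [17]; see also [16, Chapter 5].

**(3.1) THEOREM** [17]. *The following can be done in polynomial time.*

(a) *Given a basis of a lattice in $\mathbb Z^n$, find a basis $b_1,\dots,b_d$ of it whose Gram–Schmidt vectors satisfy $\|b_i^*\|^2\le2^{j-i}\|b_j^*\|^2$ for $i<j$.*

(b) *Given $a\in\mathbb Q^n$ and a rational $0<\rho<1$, find $u\in\mathbb Z^n$ and an integer $q$ with $1\le q\le2^{n^2}\rho^{-n}$ and $\|qa-u\|_\infty\le\rho$.*

Fix $n,k\ge1$. For a rational subspace $L$, let $\det L$ be the determinant of the lattice $L\cap\mathbb Z^n$, with $\det\{0\}=1$. Its square is a positive integer. A basis of this lattice can be computed in polynomial time from equations for $L$, by Hermite normal form [16, Section 5.4]. Put

$$\beta(d):=kd+n\binom d2,\qquad \varphi(L):=\log_2\det L-\beta(\dim L),\qquad R:=2^{2\beta(n)}.$$

Call $L$ *admissible* if $\varphi(L)\le\varphi(L')$ for every rational subspace $L'\subseteq L$.

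This definition is modelled on the canonical filtration of a lattice, due to Stuhler [20] and Grayson [13]. The term $n\binom d2$ is there so that basis reduction, which is only approximate, minimizes $\varphi$ exactly.

**(3.2) LEMMA.** *The space $\mathbb R^n$ is admissible, and so is every line spanned by an integral vector of length at most $2^k$. Every admissible subspace $L$ is spanned by integral vectors of length at most $R$, and $\Pi_L$ has size polynomial in $n$ and $k$. In particular, there are finitely many admissible subspaces.*

*Proof.* The first assertion holds because $\det L'\ge1$ for every $L'$ and $\beta$ is increasing. A line as in the statement has $\varphi\le0=\varphi(\{0\})$.

If $L$ is admissible, then $\varphi(L)\le0$, so $(\det L)^2\le R$. Let the columns of $V$ be a basis of $L\cap\mathbb Z^n$. Then $\Pi_L=V(V^TV)^{-1}V^T$, so the matrix $(\det L)^2\Pi_L$ is integral. Its columns span $L$ and have length at most $R$. ∎

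**(3.3) LEMMA.** *Every rational subspace $M$ has an admissible subspace $M^\circ$ which contains all admissible subspaces of $M$. It can be computed in polynomial time.*

*Proof.* (I) We first find the minimizers of $\varphi$ among the rational subspaces of $M$. Take a basis $b_1,\dots,b_d$ of $M\cap\mathbb Z^n$ as in (3.1)(a), and let $M_i$ be the span of $b_1,\dots,b_i$. For $F\subseteq\{1,\dots,d\}$ put

$$\Phi(F):=\sum_{i\in F}\log_2\|b_i^*\|-\beta(|F|).$$

Then $\varphi(M_e)=\Phi(\{1,\dots,e\})$.

Every minimizer $F$ of $\Phi$ is an initial segment. Indeed, suppose that $i<j$, $i\notin F$ and $j\in F$, and let $e:=|F|$. Neither adding $i$ nor deleting $j$ decreases $\Phi$, so

$$\log_2\|b_i^*\|\ge k+ne,\qquad \log_2\|b_j^*\|\le k+n(e-1).$$

This gives $\|b_i^*\|\ge2^n\|b_j^*\|$, contrary to (3.1)(a).

For a rational subspace $L\subseteq M$ let

$$F(L):=\{i: L\cap M_i\ne L\cap M_{i-1}\}.$$

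This set has $\dim L$ elements. The lattice $L\cap\mathbb Z^n$ has an echelon basis consisting of one vector from $M_i\setminus M_{i-1}$ for each $i\in F(L)$. That vector has distance at least $\|b_i^*\|$ from $M_{i-1}$, and hence from the span of its predecessors. Thus $\varphi(L)\ge\Phi(F(L))$.

It follows that $\min\varphi=\min\Phi$. If $L$ minimizes $\varphi$, then $F(L)$ minimizes $\Phi$, so it is an initial segment and $L$ is one of $M_0,\dots,M_d$. Let $M^\circ$ be the minimizer of largest dimension. It is found by comparing the rational numbers $2^{2\varphi(M_e)}$, and it is admissible by definition.

(II) We recall the standard inequality

$$\det(L+L')\,\det(L\cap L')\le\det L\,\det L'$$

(see [13, 20]). To verify it, let $\Lambda$ and $\Lambda'$ be the lattices of $L$ and $L'$. The quotient $\det L/\det(L\cap L')$ is the determinant of the projection of $\Lambda$ onto $(L\cap L')^\perp$. Projecting further onto $L'^\perp$ preserves the rank and does not increase the determinant. The resulting determinant is $\det(\Lambda+\Lambda')/\det L'$, which is at least $\det(L+L')/\det L'$.

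Since $\beta$ is convex, we conclude that

$$\varphi(L+L')+\varphi(L\cap L')\le\varphi(L)+\varphi(L').$$

Now let $L\subseteq M$ be admissible. Then

$$\varphi(L+M^\circ)\le\varphi(M^\circ)+\varphi(L)-\varphi(L\cap M^\circ)\le\varphi(M^\circ).$$

By the choice of $M^\circ$, this implies $L\subseteq M^\circ$. ∎

We can now define the cone. Put

$$\rho:=\frac1{2nR},\qquad q_0:=2^{n^2}\rho^{-n},\qquad \delta:=(8nRq_0)^{-2}.$$

Then $1/\delta$ is an integer of polynomial size. Let

$$\mathcal Q(n,k):=\big\{Y\in\mathbb S^n:\ Y_L\in\mathcal A(\delta^{\dim L})\text{ for every admissible }L\ne\{0\}\big\}.$$

We say that a nonzero admissible subspace $L$ is *violated* by $Y$ if $Y_L\notin\mathcal A(\delta^{\dim L})$.

Smaller subspaces are allowed a larger relative error. So inside a subspace which is not violated, a violation can only occur where $Y$ almost vanishes. The next lemma locates all such places at once. Its use of Diophantine approximation to lower the dimension follows the treatment of flat polyhedra in [16, Chapter 6]. The resulting descent resembles the facial reduction of Borwein and Wolkowicz [3].

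**(3.4) LEMMA.** *Let $Y\in\mathbb S^n$ be rational, and let $M\ne\{0\}$ be an admissible subspace not violated by $Y$. In polynomial time one can find a rational subspace $M'\subsetneq M$ which contains every violated admissible subspace of $M$.*

*Proof.* If $Y_M=0$, no subspace of $M$ is violated, and we take $M'=\{0\}$. Otherwise we may scale $Y$ so that $\operatorname{Tr}Y_M=1$. Let $d:=\dim M$. By Theorem (2.4),

$$W:=Y_M+2\delta^d\,\Pi_M\succeq0.$$

Let $W_{ii}$ be a largest diagonal entry of $W$, so that $W_{ii}\ge1/n$. Put $a:=We_i/W_{ii}$. Then $a\in M$ and $\|a\|_\infty=a_i=1$. Apply (3.1)(b) to $a$ and $\rho$, obtaining $u$ and $q\le q_0$, and set

$$M':=\{v\in M:u^Tv=0\}.$$

Since $u^Ta\ge q\|a\|^2-n\rho>0$, this is a proper subspace of $M$.

Let $L\subseteq M$ be admissible and violated, of dimension $e$. Then $e<d$, and $Y_L\succeq-2\delta^dI$. If $\operatorname{Tr}Y_L\ge2\delta$, then $\delta^e\operatorname{Tr}Y_L\ge2\delta^d$, and hence $Y_L\in\mathcal K(\delta^e)\subseteq\mathcal A(\delta^e)$. This is impossible, so $\operatorname{Tr}Y_L<2\delta$. Consequently

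$$\operatorname{Tr}W_L=\operatorname{Tr}Y_L+2e\delta^d\le2n\delta .$$

Let $v\in L$ be integral with $\|v\|\le R$. The Cauchy–Schwarz inequality for the form $W$ gives

$$(a^Tv)^2=\frac{(e_i^TWv)^2}{W_{ii}^2}\le\frac{v^TWv}{W_{ii}}\le2n^2\delta R^2\le\frac1{16q_0^2}.$$

Therefore

$$|u^Tv|\le q\,|a^Tv|+\rho\|v\|_1\le\tfrac14+\tfrac12<1 .$$

As $u^Tv$ is an integer, it is $0$. By Lemma (3.2) such vectors $v$ span $L$, so $L\subseteq M'$. ∎

**(3.5) THEOREM.** *The sets $\mathcal Q(n,k)$ form a solvable family of invariant rational polyhedral cones. Moreover,*

(a) *$\mathcal Q(n,k)$ contains every positive semidefinite matrix and is contained in $\mathcal K(2^{-k})$;*

(b) *$\operatorname{Tr}(SY)\ge0$ for every $Y\in\mathcal Q(n,k)$ and every integral positive semidefinite matrix $S$ with $\operatorname{Tr}S\le2^k$.*

*Proof.* By Lemma (3.2) and Theorem (2.4), $\mathcal Q(n,k)$ is defined by finitely many homogeneous inequalities of polynomial size. It is invariant, because the cones $\mathcal A(\varepsilon)$ are invariant and permutations of the coordinates preserve admissibility.

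To separate a rational matrix $Y$, start with $M:=\mathbb R^n$ and repeat the following steps.

1. If $M=\{0\}$, declare that $Y\in\mathcal Q(n,k)$.
2. Test whether $Y_M\in\mathcal A(\delta^{\dim M})$. If not, return the violated inequality, regarded as an inequality in $Y$.
3. Otherwise compute $M'$ by Lemma (3.4), and replace $M$ by $(M')^\circ$.

By Lemmas (3.3) and (3.4), the current $M$ is always admissible and contains every violated admissible subspace. So the answer is correct. The dimension of $M$ drops in every round, and by Lemma (3.2) the size of $\Pi_M$ is bounded by one polynomial throughout. Hence the running time is polynomial.

If $Y\succeq0$, then $Y_L\succeq0$ for every $L$, and so $Y\in\mathcal Q(n,k)$. The constraint for $L=\mathbb R^n$ gives $\mathcal Q(n,k)\subseteq\mathcal K(2\delta^n)\subseteq\mathcal K(2^{-k})$. This proves (a).

For (b), we may assume $S\ne0$. Let $L$ be the column space of $S$. The columns have length at most $2^k$, so the nonzero ones span admissible lines. By Lemma (3.3), $L^\circ=L$; that is, $L$ is admissible.

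The product of the nonzero eigenvalues of $S$ is, up to sign, a coefficient of its characteristic polynomial, and hence is at least $1$. Each eigenvalue is at most $2^k$. Thus $S\succeq2^{-k(n-1)}\Pi_L$.

Let $Y\in\mathcal Q(n,k)$ and $\tau:=\operatorname{Tr}Y_L$. Since $Y_L\in\mathcal K(2\delta)$, we have $\tau\ge0$ and $W:=Y_L+2\delta\tau\Pi_L\succeq0$. It follows that

$$\operatorname{Tr}(SY)=\operatorname{Tr}(SW)-2\delta\tau\operatorname{Tr}S\ \ge\ \tau\big(2^{-k(n-1)}-2^{k+1}\delta\big)\ \ge\ 0,$$

because $\delta\le2^{-kn-1}$. ∎

Let $\mathcal Q^*(n,k):=\{S\in\mathbb S^n:\operatorname{Tr}(SY)\ge0\text{ for all }Y\in\mathcal Q(n,k)\}$ be the dual cone.

**(3.6) COROLLARY.** *The cones $\mathcal Q^*(n,k)$ form a solvable family. The cone $\mathcal Q^*(n,k)$ consists of positive semidefinite matrices, and it contains every integral positive semidefinite matrix of trace at most $2^k$.*

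*Proof.* By (3.5)(a), $\mathcal Q(n,k)$ is generated by its members of trace $1$, and these form a solvable polytope. The vertices of this polytope give a defining system for the dual cone. We separate a matrix $S$ by minimizing $\operatorname{Tr}(SY)$ over the polytope. The other assertions follow from (3.5)(a) and (b) by duality. ∎

**(3.7) COROLLARY.** *Let $A(x)=A_0+\sum_ix_iA_i$ with rational $A_i\in\mathbb S^n$, and let $k\ge1$. There are solvable families of polyhedra $P^-$ and $P^+$, specified by these data, with*

$$P^-\subseteq\{x:A(x)\succeq0\}\subseteq P^+$$

*and the following property. For every integral positive semidefinite $S$ of trace at most $2^k$, the inequality $\operatorname{Tr}(SA(x))\ge0$ is valid for $P^+$, and $P^-$ contains every $x$ for which $A(x)$ is a nonnegative multiple of $S$.*

*Proof.* Take the inverse images of $\mathcal Q^*(n,k)$ and $\mathcal Q(n,k)$ under $A$. ∎

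## 4. Optimization over $\mathrm{IP}_k(G)$ and $\mathrm{OP}_k(G)$

Let $G$ have nodes $1,\dots,n$. Let $\mathcal Y(G)$ be the affine space of symmetric matrices $Y$, indexed by $0,1,\dots,n$, such that

$$Y_{00}=1,\qquad Y_{0i}=Y_{ii}\ \text{ for every node } i,\qquad Y_{ij}=0\ \text{ for every edge } ij.$$

Lovász and Schrijver [19] showed that

$$\mathrm{TH}(G)=\{(Y_{11},\dots,Y_{nn}):Y\in\mathcal Y(G),\ Y\succeq0\}.\tag{4.1}$$

For $k\ge1$ put $k':=k+\lceil\log_2(6n(n+1))\rceil$, and define

$$\mathrm{OP}_k(G):=\{x\in\mathbb R^n:\ \text{some }Y\in\mathcal Y(G)\cap\mathcal Q(n+1,k')\text{ has }0\le x_i\le Y_{ii}\text{ for all nodes }i\},$$

$$\mathrm{IP}_k(G):=\mathrm{AB}(\mathrm{OP}_k(\bar G)).$$

**(4.2) THEOREM.** *For every graph $G$ and every $k\ge1$, the sets $\mathrm{IP}_k(G)$ and $\mathrm{OP}_k(G)$ are rational polytopes with the following properties.*

(a) $\mathrm{VP}(G)\subseteq \mathrm{IP}_k(G)\subseteq \mathrm{TH}(G)\subseteq \mathrm{OP}_k(G)\subseteq \mathrm{FVP}(G)$.

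(b) *$\mathrm{OP}_k(G)\subseteq(1+2^{-k})\,\mathrm{TH}(G)$ and $\mathrm{TH}(G)\subseteq(1+2^{-k})\,\mathrm{IP}_k(G)$.*

(c) *Every isomorphism from $G$ to $G'$ carries the two polytopes of $G$ to those of $G'$.*

(d) *Both families are solvable. In particular, a rational linear function can be maximized exactly over either polytope, deterministically and in time polynomial in $n$, $k$ and the size of the function.*

*Proof.* By (4.1) and (3.5)(a), $\mathrm{TH}(G)\subseteq\mathrm{OP}_k(G)$.

Let $Y\in\mathcal Y(G)\cap\mathcal Q(n+1,k')$. Applying (3.5)(b) with $S=e_ie_i^T$ gives $Y_{ii}\ge0$. For a clique $K$, apply it with $S=vv^T$, where $v=e_0-\sum_{i\in K}e_i$. This is allowed since $\operatorname{Tr}S\le n+1\le2^{k'}$, and it gives

$$0\le v^TYv=1-\sum_{i\in K}Y_{ii}.$$

Hence $\mathrm{OP}_k(G)\subseteq\mathrm{FVP}(G)$. In particular $\operatorname{Tr}Y\le n+1$, and (3.5)(a) yields

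$$Y\succeq-\frac{2^{-k}}{6n}\,I.\tag{4.3}$$

Let $Y'\in\mathcal Y(G)$ have $Y'_{ii}=1/(2n)$ for every node $i$, and $Y'_{ij}=0$ for all distinct nodes $i,j$. For $u=(u_0,\dots,u_n)$ we have

$$6n\,u^TY'u=3nu_0^2+3\sum_{i=1}^n(u_0+u_i)^2\ge\|u\|^2,$$

because $u_i^2\le2(u_0+u_i)^2+2u_0^2$. So by (4.3), the matrix $(Y+2^{-k}Y')/(1+2^{-k})$ is a positive semidefinite member of $\mathcal Y(G)$. Being an antiblocker, $\mathrm{TH}(G)$ is closed under decreasing coordinates within the nonnegative orthant. Thus (4.1) gives $\mathrm{OP}_k(G)\subseteq(1+2^{-k})\mathrm{TH}(G)$.

The assertions about $\mathrm{IP}_k(G)$ in (a) and (b) follow by applying these inclusions to $\bar G$, taking antiblockers, and using Theorem (1.3). Assertion (c) follows from the invariance of $\mathcal Q(n+1,k')$.

The pairs $(x,Y)$ in the definition of $\mathrm{OP}_k(G)$ form a polyhedron, which is bounded by (4.3) and the bound on the trace. It is solvable by Theorem (3.5). So its vertices have polynomial size, and we can optimize over it in polynomial time. Both properties pass to its projection $\mathrm{OP}_k(G)$.

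Finally, $\mathrm{IP}_k(G)$ is defined by (1.1) and the inequalities $y^Tx\le1$, where $y$ ranges over the vertices of $\mathrm{OP}_k(\bar G)$. A point $x\ge0$ is separated by maximizing $y^Tx$ over $\mathrm{OP}_k(\bar G)$. This proves (d). ∎

Since the vertices have size polynomial in $n$ and $k$, the preprocessing of Frank and Tardos [9] makes the number of arithmetic operations in (d) independent of the objective function.

**(4.4) COROLLARY.** *$\mathrm{IP}_k(G)=\mathrm{OP}_k(G)$ if and only if $G$ is perfect.*

*Proof.* If $G$ is perfect, the two ends of (1.5) coincide. Conversely, if the two polytopes are equal, then $\mathrm{TH}(G)$ is a polytope, and Theorem (1.3) applies. ∎

The antiblocking relation of Theorem (1.3) holds for our polytopes only as a relation between the two families. This cannot be avoided.

**(4.5) PROPOSITION.** *There is no assignment of rational polytopes $P(G)$ to graphs which is preserved by isomorphisms and satisfies both $\mathrm{VP}(G)\subseteq P(G)\subseteq\mathrm{FVP}(G)$ and $P(\bar G)=\mathrm{AB}(P(G))$ for all $G$.*

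*Proof.* Let $G$ be the pentagon, and let $s$ be the largest number with $s\mathbf 1\in P(G)$. Then $s$ is positive and rational. Averaging over rotations shows that the maximum of $\mathbf 1^Tx$ on $P(G)$ is $5s$. So the largest multiple of $\mathbf 1$ in the antiblocker is $\mathbf 1/(5s)$. Since $\bar G$ is isomorphic to $G$, we obtain $5s^2=1$, a contradiction. ∎

The cone $\mathcal Q(n,k)$ can be used in the same way for other semidefinite relaxations. We give one example. For the maximum cut problem, linear programming relaxations of polynomial size cannot guarantee any fixed ratio above $1/2$ (Chan, Lee, Raghavendra, and Steurer [5]). Solvable linear programs do better.

**(4.6) COROLLARY.** *There is a solvable family of polytopes $P_n$, invariant under permutations of the nodes and containing the incidence vectors of all cuts of the complete graph on $n$ nodes, with the following property. For all edge weights $w\ge0$, some cut has weight at least $0.878\max\{w^Tx:x\in P_n\}$.*

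*Proof.* Let $k:=\lceil\log_2(10^4n)\rceil$. Let $P_n$ consist of the vectors with entries $x_{ij}=(1-Y_{ij})/2$, where $Y\in\mathcal Q(n,k)$ has unit diagonal. By Theorem (3.5), this is a solvable polytope with the stated invariance, and it contains all cuts.

Put $\eta:=n2^{-k}\le10^{-4}$. The matrix $Y':=(Y+\eta I)/(1+\eta)$ is positive semidefinite with unit diagonal, and $x_{ij}\le(1+\eta)(1-Y'_{ij})/2$. By the theorem of Goemans and Williamson [11], some cut has weight at least

$$0.87856\sum_{i<j} w_{ij}\,\frac{1-Y'_{ij}}2\ \ge\ 0.878\,w^Tx.\qquad∎$$
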